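# Lower Bounds for the Spatial-Sign Graphical Lasso under the Irrepresentable Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu and Feng (2025) estimate the sparse precision matrix of an elliptical distribution by the spatial-sign graphical lasso (SGLASSO). When $p\ge n$ and the irrepresentable condition holds with margin $\alpha$, their theory gives an error of order $\alpha^{-1}\sqrt{\log p/n}$ once $n\gtrsim\alpha^{-4}\log p$. We show that neither power of $\alpha$ can be lowered in the regime $\log^2p=o(n)$, $p\ge n^3$. We construct precision matrices that satisfy their assumptions with any margin $\alpha\le1/2$, all other constants being fixed. For these matrices, with probability tending to one, no tuning parameter gives an operator norm error below a constant multiple of $\min\{1,1/(\alpha\sqrt n)\}$. If $n\le c\alpha^{-4}$, the error is bounded away from zero for every tuning parameter. As an application, we show that in the same regime the worst-case sample size for graph recovery by the unthresholded estimator has exact order $\alpha^{-4}\log p$. The results also hold for the ordinary graphical lasso with Gaussian data.

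## 1 Introduction

Sparse precision matrices describe the conditional dependence among many variables, and they can be estimated even when the dimension $p$ far exceeds the sample size $n$. Two standard estimators are the graphical lasso (Yuan and Lin, 2007; Friedman et al., 2008) and CLIME (Cai et al., 2011). To handle heavy tails, Lu and Feng (2025) apply both programs to the spatial-sign covariance matrix and call the results SGLASSO and SCLIME. Feng (2026) gives a recent account of this theory.

Guarantees for the graphical lasso are of two kinds. Rothman et al. (2008) assume only sparsity and bounded eigenvalues, but their bounds involve the total number of edges; see also Janková and van de Geer (2018) and Wang and Allen (2021). Ravikumar et al. (2011) obtain bounds that are logarithmic in $p$ under the irrepresentable condition, which requires a certain matrix norm to be at most $1-\alpha$. Loh and Wainwright (2017) avoid this condition by changing the penalty. The known counterexamples concern models that violate it. Meinshausen (2008) gives a four-variable model on which the wrong graph is selected, and Heinävaara et al. (2016) study failures caused by nearly collinear variables.

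Lu and Feng follow the second approach. They find the same rate for SGLASSO and SCLIME, but their SGLASSO theorem contains the margin twice. The error bound has a factor $1+8/\alpha$, and the error of the input matrix must be below a multiple of $(1+8/\alpha)^{-2}$. The latter means $n\gtrsim\alpha^{-4}\log p$. One might expect both factors to come from the proof, which excludes all false edges although an error bound does not require this. Moreover, the sample size displayed in Corollary 1 of Ravikumar et al. (2011) has only the factor $(1+8/\alpha)^2$.

In this paper, we show that both powers in the theorem of Lu and Feng are necessary when $\log^2p=o(n)$ and $p\ge n^3$. Our examples satisfy the irrepresentable condition and have bounded degree and bounded spectrum. On them, the operator norm error is small only if the tuning parameter obeys
$$\frac{c}{\alpha\sqrt n}\le\lambda\le\alpha .$$
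This interval is empty when $n<c^2\alpha^{-4}$. The worst-case error of the best-tuned estimator therefore changes abruptly. It is $O\{(\log p/n)^{1/4}\}$ at margin $C(\log p/n)^{1/4}$, and it is bounded away from zero at margin $cn^{-1/4}$. On the same data, SCLIME has error $O_P(\sqrt{\log p/n})$ for every $\alpha$.

Next, we consider the elliptical graphical model. For estimation, our lower bound and the known upper bound differ by a factor of at most $\sqrt{\log p}$. For graph recovery without thresholding, the bounds on the sample size match up to constants.

Section 2 states the estimation results and gives the construction. Section 3 treats graph recovery, and Section 4 concludes. The proofs are in the Appendix.

*Notations*: For a matrix $A$, $\|A\|_\infty$ and $\|A\|_1$ are the maximum and the sum of the absolute entries. The largest absolute column and row sums are $\|A\|_{L_1}$ and $\|A\|_{L_\infty}$, and $\|A\|_{\rm op}$ is the operator norm. We write $\operatorname{ave}(A)$ for the average entry and $\circ$ for the entrywise product. The function $\operatorname{soft}(x)=\operatorname{sgn}(x)(|x|-1)_+$ acts entrywise, as does the addition of a scalar to a matrix. We put $[m]=\{1,\dots,m\}$ and $\epsilon_n=\sqrt{\log p/n}$. "With high probability" means with probability tending to one. Constants never depend on $n$, $p$, $\alpha$ or $\lambda$.

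## 2 Method

### 2.1 Setting

We observe i.i.d. vectors
$$X_l=\mu+r_l\Lambda_0^{1/2}u_l,\qquad l=1,\dots,n,$$
where $u_l$ is uniform on the unit sphere of $\mathbb R^p$ and $r_l>0$ is independent of $u_l$. The shape matrix $\Lambda_0$ has trace $p$, and the target is $V_0=\Lambda_0^{-1}$. Let $S$ be the support of $V_0$, including the diagonal, and let $\theta_{\min}$ be the smallest absolute entry of $V_0$ on $S$.

For $\Sigma\succ0$ and a symmetric set $P$ of index pairs, put $\Gamma=\Sigma\otimes\Sigma$ and
$$\iota(\Sigma,P)=\|\Gamma_{P^cP}(\Gamma_{PP})^{-1}\|_{L_\infty}.$$
Equivalently, $\iota(\Sigma,P)$ is the least number such that
$$\|(\Sigma D\Sigma)_{P^c}\|_\infty\le\iota(\Sigma,P)\,\|(\Sigma D\Sigma)_P\|_\infty\tag{1}$$
for every matrix $D$ supported on $P$, symmetric or not.

### 2.2 Estimators

Let $\hat\mu$ be the sample spatial median, let $U(x)=x/\|x\|_2$ with $U(0)=0$, and let
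$$\hat{\mathbf S}=\frac1n\sum_{l=1}^nU(X_l-\hat\mu)U(X_l-\hat\mu)^\top .$$
For a positive semidefinite input $\tilde\Lambda$ and $\lambda>0$, consider
$$\hat V_\lambda=\arg\min_{\Theta\succ0}\ \operatorname{tr}(\tilde\Lambda\Theta)-\log\det\Theta+\lambda\|\Theta\|_1.\tag{2}$$
SGLASSO uses $\tilde\Lambda=p\hat{\mathbf S}$, and this is the input unless another is named. The solution is characterized by
$$\hat\Lambda:=\hat V_\lambda^{-1}=\tilde\Lambda+\lambda Z,\qquad Z\in\partial\|\hat V_\lambda\|_1.\tag{3}$$
If $|\tilde\Lambda_{ij}|\le\lambda$ for all $i\in I$ and $j\notin I$, then (3) shows that (2) splits into separate problems on $I$ and $I^c$ (Witten et al., 2011; Mazumder and Hastie, 2012).

### 2.3 Theoretical Results

We work under the following assumptions.

**Assumption 1** (Precision matrix).

1. Each column of $V_0$ has at most $d$ nonzero entries.
2. $\iota(\Lambda_0,S)\le1-\alpha$.
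3. $\|\Lambda_0\|_{L_\infty}$ and $\|\{(\Lambda_0\otimes\Lambda_0)_{SS}\}^{-1}\|_{L_\infty}$ are at most $K^*$.

**Assumption 2** (Eigenvalues). The eigenvalues of $\Lambda_0$ lie in $[\eta,1/\eta]$.

**Assumption 3** (Radius). $\zeta_1=\mathbb E\|X_1-\mu\|_2^{-1}$ is finite, and the eighth moment of $\nu_l=(\zeta_1\|X_l-\mu\|_2)^{-1}$ is bounded uniformly in $p$.

**Assumption 4** (Dimension). $n\to\infty$, $\log^2p=o(n)$ and $p\ge n^3$.

Assumptions 1 and 2 are those of Theorem 2 in Lu and Feng (2025). Their printed irrepresentable condition omits an inverse, which their proof uses. Assumption 3 follows from their sub-Gaussian condition on $\nu_l$, and it covers the normal and multivariate $t$ distributions. The margin $\alpha$ may vary with $n$.

We first record the upper bound, which is due to Ravikumar et al. (2011) and Lu and Feng (2025).

**Proposition 1.** Under Assumptions 1–4, there are $c_1,C_1>0$, depending on $d,K^*,\eta$, such that the following holds with high probability. For all $\lambda\in[C_1\epsilon_n/\alpha,\ c_1\alpha]$, the matrix $\hat V_\lambda$ is supported on $S$ and $\|\hat V_\lambda-V_0\|_{L_1}\le C_1\lambda$.

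Our main result is a converse at both ends of this interval.

**Theorem 1.** There are absolute constants $d,K^*,\eta,c>0$ with the following property. For every sufficiently large $p$ and every $\alpha\in(0,1/2]$, there is a matrix $V_0=V_0(p,\alpha)$ that satisfies Assumptions 1 and 2 and has $\theta_{\min}\ge c$. For these matrices, under Assumptions 3 and 4, the following hold with high probability, simultaneously for all $\lambda>0$.

- (a) $\|\hat V_\lambda-V_0\|_{\rm op}\ge c\min\{1,\lambda+\epsilon_n\}$.
- (b) If $\lambda\notin[c/(\alpha\sqrt n),\ \alpha]$, then $\|\hat V_\lambda-V_0\|_{\rm op}\ge c$.
- (c) If $\lambda\notin[c/(\alpha\sqrt n),\ \alpha]$ and $\epsilon_n/4\le\lambda\le c$, then some variable has at least $cp^{2/5}$ false neighbors, and
$$\|\hat V_\lambda-V_0\|_\infty\ge c\lambda^2p^{2/5}\to\infty .$$

We prove Theorem 1 in Section 5.2.1. The main idea is to place many non-edges within $\alpha$ of entering the estimated graph. Their dual variables in (3) are perturbed by sampling noise of order $1/(\lambda\sqrt n)$, and by a term of order $\lambda$ from the curvature of the log-determinant. If either perturbation exceeds a multiple of $\alpha$, small false edges appear. The construction amplifies these edges and then collects them at a bounded number of variables. The two perturbations cannot both be of smaller order than $n^{-1/4}$, which explains the fourth power.

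Parts (a) and (b) cover every rule for choosing $\lambda$, including one that knows $V_0$. They immediately give the next result.

**Corollary 1.** In the setting of Theorem 1, there is an absolute constant $c'>0$ such that, with high probability,
$$\inf_{\lambda>0}\|\hat V_\lambda-V_0\|_{\rm op}\ge
\begin{cases}c',&n<c^2\alpha^{-4},\\[2pt] c'\{\epsilon_n+1/(\alpha\sqrt n)\},&n\ge c^2\alpha^{-4}.\end{cases}$$

In contrast, Theorem 1 of Lu and Feng (2025) gives SCLIME an operator norm error of $O_P(\epsilon_n)$ on these matrices.

The next result shows that the remaining logarithmic gap cannot be closed by an argument that uses only a bound on $\|\tilde\Lambda-\Lambda_0\|_\infty$.

**Proposition 2.** Let $V_0$ be as in Theorem 1, with $c$ sufficiently small, and let $p^{-1/6}\le w\le c$. There is an input $\tilde\Lambda\succ0$ with $\|\tilde\Lambda-\Lambda_0\|_\infty\le w$ for which the conclusions of Theorem 1(c) hold for all $\lambda\in[100w,c]\setminus[cw/\alpha,\alpha]$.

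The proofs compare $p\hat{\mathbf S}$ with a Gaussian sample covariance matrix, so the results also hold for the ordinary graphical lasso with $N(0,\Lambda_0)$ data. The proof of Theorem 1(c) does not use the penalty on the diagonal. Hence $n\ge C\alpha^{-2}\log p$ does not suffice for an entrywise bound at $\lambda\asymp\epsilon_n/\alpha$ when $\alpha\to0$, whether or not the diagonal is penalized.

### 2.4 The Construction

We choose absolute constants in the order $t,M,\delta,\theta,\lambda_0,\kappa$. The integers $t$ and $M$ are large, and each of the others is small given its predecessors. Put
$$\beta=1-\alpha,\qquad a=t^{-11/20},\qquad b=t^{-1/20},\qquad G=abt=t^{2/5}.$$
Two depths $k_0<k_1$ are specified at the end.

**Clusters.** We use letters $x_k,y_k\in[t]$ and $z_k$, where $z_k=1$ for $k\le k_0$ and $z_k\in[t^8]$ for $k>k_0$. All words end at index $k_1$. For $0\le k\le k_1$, there are two kinds of cluster of level $k$.

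- A *left cluster* is a word $(z_{>k},x_{>k},y_{>k})$. If $k<k_1$, its parent is obtained by deleting $z_{k+1},x_{k+1},y_{k+1}$, and its *color* is $(z_{k+1},x_{k+1})$.
- A *right cluster* is a word $v=(z_{\ge1},x_{\ge k},y_{>k})$. If $k<k_1$, its parent is obtained by deleting $x_k,y_{k+1}$. It is *attached* to the left cluster $\pi(v)=(z_{>k},x_{>k},y_{>k})$.

The left clusters form a tree, and the right clusters form a forest. We need three facts.

- A left cluster of level at most $k_0$ has $t$ attached clusters.
- All right clusters of level $k_1$ are attached to the left root.
- A right cluster $v$ of level $k\ge1$ has $t^2$ children. They are attached, in groups of $t$, to the $t$ children of $\pi(v)$ that have color $c(v)=(z_k,x_k)$.

A *family* is a cluster of positive level together with its children.

**Two covariance matrices.** Each right cluster contains four variables. Each left cluster contains $q=4^{t^9}$ variables, indexed by the maps $i$ from the $t^9$ colors to $[4]$. Let $\mathcal L$ and $\mathcal R$ be the sets of left and right variables.

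Put $g=(1,1,1,-3)^\top$, and define $h_c\in\mathbb R^q$ by $h_c(i)=g_{i(c)}$. The vectors $h_c$ are orthogonal to each other and to $\mathbf 1$. Define matrices $A$ on $\mathcal L$ and $B$ on $\mathcal R$ whose only nonzero blocks are
$$A_{u'u}=\frac aq\,h_c\mathbf 1^\top,\qquad B_{v'v}=\frac b{4t}\,g\mathbf 1^\top .$$
Here $u$ is a child of $u'$ with color $c$, and $v$ is a child of $v'$. Since $g$ and $h_c$ sum to zero, $A^2=0$ and $B^2=0$. Set
$$\Sigma_L=I+A+A^\top,\qquad\Sigma_R=I+B+B^\top .$$
Lemma 3 shows that both are positive definite.

**Further variables.** Give each right cluster $v$ of level at most $k_0$ a set $\mathcal K_v$ of $t$ *connectors*. Give each right cluster of level $0$ also a set $\mathcal M_v$ of $M$ *mediators*. The unions of these sets are $\mathcal K$ and $\mathcal M$. Let $F_{jm}=1/t$ if $j\in v$ and $m\in\mathcal K_v$ for some $v$, and let $F_{jm}=0$ otherwise.

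Take independent vectors $N_{\mathcal L}\sim N(0,\Sigma_L)$, $\tilde N\sim N(0,\Sigma_R)$ and $N_{\mathcal K\cup\mathcal M}\sim N(0,I)$, and put
$$N_{\mathcal R}=\tilde N+\beta FN_{\mathcal K}.$$
The following unordered pairs of distinct variables are *linked*:

1. two variables of one family, where connectors count as members of their cluster;
2. a variable of $\pi(v)$ and a variable of $\mathcal K_v\cup\mathcal M_v$;
3. a variable of $v$ and a variable of $\mathcal M_v$.

For each linked pair $\{i,j\}$, add a *collider*
$$N_o=\theta(N_i\pm N_j)+N_o',$$
where the $N'_o$ are new independent standard normal variables. The minus sign is used exactly for pairs of the third kind. As in the moralization of a directed graph (Lauritzen, 1996), a collider creates an edge between its parents without changing their covariance.

Let $\mathcal O$ be the set of colliders. Let $\Sigma$ be the covariance matrix of all the variables, and let $p_*$ be their number.

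**The shape matrix.** Let $k_0$ be the least integer with $t^{(k_0-1)/3}\ge p^{1/12}$, and let $k_1$ be the largest integer with $p_*+2\le p/2$. We have $p_*\asymp t^{2k_0+10(k_1-k_0)}$ and $t^{2k_0}\asymp p^{1/2}$. So the number of right clusters is of order $p$ at level $0$, and it is
$$t^{8(k_1-k_0)+1}\asymp p^{2/5}\tag{4}$$
at level $k_1$. Finally, put
$$\Lambda_0=\operatorname{diag}\left\{\kappa\Sigma,\ \ \kappa\begin{pmatrix}1&\lambda_0/2\\ \lambda_0/2&1\end{pmatrix},\ \ \sigma_0I_{p-p_*-2}\right\},\tag{5}$$
where $\sigma_0\in[1,2]$ makes the trace equal to $p$. The second block is needed only in Section 3. The third excludes tuning parameters below the noise level.

## 3 Application

### 3.1 Elliptical Graphical Model

The off-diagonal support of $V_0$ is the partial correlation graph of the distribution. We ask when this graph appears somewhere on the SGLASSO path.

**Theorem 2.** Let Assumptions 3 and 4 hold.

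- (a) Suppose that Assumptions 1 and 2 hold and that $\theta_{\min}$ is bounded away from zero. There is a constant $C$ such that, if $n\ge C\alpha^{-4}\log p$, then with high probability $\operatorname{sgn}(\hat V_\lambda)=\operatorname{sgn}(V_0)$ for $\lambda=C_1\epsilon_n/\alpha$.
- (b) Let $V_0$ be as in Theorem 1. There is an absolute constant $c''>0$ such that, if $n\le c''\alpha^{-4}\log p$, then with high probability $\operatorname{supp}(\hat V_\lambda)\ne S$ for every $\lambda>0$.

The proof is in Section 5.2.2. The logarithm appears in this lower bound because one false edge ruins recovery, whereas the proof of Theorem 1 needs many. All true edges in part (b) have strength bounded away from zero, so the failure is not caused by vanishing signals. Part (b) concerns the estimator before any thresholding.

## 4 Conclusion

For $\log^2p=o(n)$ and $p\ge n^3$, the powers of $\alpha$ in the SGLASSO theorem of Lu and Feng cannot be improved in operator norm. The equal rates of SGLASSO and SCLIME thus depend on the margin: at margin $cn^{-1/4}$, SGLASSO can be inconsistent for every tuning parameter while SCLIME keeps its usual rate.

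Three questions remain. The factor $\sqrt{\log p}$ between Proposition 1 and Corollary 1 is unresolved for sampling noise. We have not optimized the condition $p\ge n^3$. Finally, the constants in the construction are very large, so we make no claim about moderate dimensions.

## 5 Appendix

### 5.1 Appendix A: General Lemmas

Consider (2) with input $\Sigma+W\succeq0$, where $\Sigma\succ0$. Put $V=\Sigma^{-1}$, $\Delta=\hat V-V$ and $Y=\hat\Lambda-\Sigma=W+\lambda Z$. Direct multiplication gives
$$\Delta=-VY\hat V,\qquad Y=-\hat\Lambda\Delta\Sigma,\qquad\Delta=\Delta\hat\Lambda\Delta-VYV.\tag{6}$$

The first lemma adapts the primal–dual witness argument of Ravikumar et al. (2011). It controls a chosen set of columns and allows the others to be large.

**Lemma 1.** Let $\Sigma_\circ=V_\circ^{-1}\succ0$ be block diagonal with respect to a partition $J\cup J^c$, with $\|\Sigma_\circ\|_{L_1}\le T$ and $\|V_\circ\|_{L_1}\le T$. Let the symmetric set $P\supseteq\operatorname{supp}(V)$ have at most $\bar d$ elements in each column indexed by $J$. Suppose that, for some $\alpha'\in(0,1]$,
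$$\iota(\Sigma_\circ,P)\le1-\alpha',\quad\|V-V_\circ\|_{L_1}\le\delta\le\frac{\alpha'}{40T},\quad\|W\|_\infty\le\frac{\alpha'\lambda}8,\quad4\bar dT^2\lambda\le\delta .$$
Then $\Delta_{\cdot J}$ is supported on $P$, its entries are at most $2T^2\lambda$ in absolute value, and
$$\|\Sigma_\circ\Delta_{\cdot J}(\Sigma_\circ)_{JJ}+Y_{\cdot J}\|_\infty\le4T\delta\lambda .\tag{7}$$

*Proof.* Suppose first that $\|\Delta_{\cdot J}\|_{L_1}\le\delta$. By (6),
$$\Sigma_\circ\Delta_{\cdot J}(\Sigma_\circ)_{JJ}=-\{I+\Sigma_\circ(V-V_\circ)\}\,Y\,\{I_{\cdot J}+(V-V_\circ+\Delta)_{\cdot J}(\Sigma_\circ)_{JJ}\}.$$
The left side of (7) is thus at most $\frac98\lambda\{(1+T\delta)(1+2T\delta)-1\}\le4T\delta\lambda$.

It follows that $D=\Delta_{\cdot J}/\lambda$ satisfies $\Sigma_\circ D(\Sigma_\circ)_{JJ}+\xi+Z_{\cdot J}=0$ for some $\xi$ with $\|\xi\|_\infty\le\alpha'/4$. With $\xi$ held fixed, $D$ is therefore the unique minimizer of
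$$D\mapsto\tfrac12\langle D,\Sigma_\circ D(\Sigma_\circ)_{JJ}\rangle+\langle\xi,D\rangle+\|V_{\cdot J}/\lambda+D\|_1 .$$
Let $D^*$ minimize this function among matrices supported on $P$, and put $\Xi=\Sigma_\circ D^*(\Sigma_\circ)_{JJ}$. Optimality gives $|\Xi|\le1+\alpha'/4$ on $P$. By (1), off $P$ we have
$$|\Xi+\xi|\le(1-\alpha')(1+\alpha'/4)+\alpha'/4<1.$$
So $D^*$ is the unrestricted minimizer, and $D=D^*$. Also $\|D\|_\infty\le T^2\|\Xi\|_\infty\le2T^2$, which gives $\|\Delta_{\cdot J}\|_{L_1}\le\delta/2$.

To remove the initial supposition, replace $(W,\lambda)$ by $(sW,s\lambda)$ for $s\in[0,1]$. The objective is strictly convex, and it is at least $\operatorname{tr}[\{(1-s)\Sigma+s\hat\Lambda\}\Theta]-\log\det\Theta$, where $\hat\Lambda$ is the fit at $s=1$. The minimizer therefore stays in a compact set and is continuous in $s$. It equals $V$ at $s=0$. By the argument above, $\|\Delta_{\cdot J}\|_{L_1}$ never lies in $(\delta/2,\delta]$, so it is at most $\delta/2$ at $s=1$. ∎

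The next lemma refines the expansions of Zhao et al. (2024) and Lu and Feng (2025).

**Lemma 2.** Under Assumptions 2–4, there are i.i.d. vectors $N_l\sim N(0,\Lambda_0)$ such that $\hat\Lambda^N=n^{-1}\sum_lN_lN_l^\top$ satisfies
$$\|p\hat{\mathbf S}-\hat\Lambda^N\|_\infty=o_P(n^{-1/2}).$$
Consequently, for an absolute constant $C_0$, with high probability
$$|(p\hat{\mathbf S}-\Lambda_0)_{ij}|\le C_0\{(\Lambda_0)_{ii}(\Lambda_0)_{jj}\}^{1/2}\epsilon_n\quad\text{for all }i,j.\tag{8}$$

*Proof.* Obtain $N_l$ from $X_l-\mu$ by replacing $r_l$ with an independent $\chi_p$ variable. Put $U_l=U(N_l)=U(X_l-\mu)$, $\bar U=n^{-1}\sum_lU_l$ and $\tilde{\mathbf S}=n^{-1}\sum_lU_lU_l^\top$. Then $\mathbb E\|\bar U\|_2^2=1/n$ and
$$\mathbb E\operatorname{tr}(\tilde{\mathbf S}^2)\le1/n+\|\mathbb EU_1U_1^\top\|_{\rm op}\le1/n+C/p.$$
So $\|\bar U\|_2$ and $\|\tilde{\mathbf S}\|_{\rm op}$ are $O_P(n^{-1/2})$.

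The vector $\hat m=\zeta_1(\hat\mu-\mu)$ minimizes the convex function $f(m)=n^{-1}\sum_l(\|U_l/\nu_l-m\|_2-1/\nu_l)$. For $x\ne0$,
$$\|x-m\|_2-\|x\|_2\ge-U(x)^\top m+\frac{\|m\|_2^2-\{U(x)^\top m\}^2}{2(\|x\|_2+\|m\|_2)} .$$
Let $\hat\rho$ be the fraction of indices with $\nu_l\ge1/2$. By the Paley–Zygmund inequality, $\hat\rho$ is bounded away from zero with high probability. For $\|m\|_2\le1$,
$$f(m)\ge-\|\bar U\|_2\|m\|_2+(\hat\rho-\|\tilde{\mathbf S}\|_{\rm op})\|m\|_2^2/6.$$
Convexity gives $\|\hat m\|_2=O_P(n^{-1/2})$.

Put $w_l=\|U_l-\nu_l\hat m\|_2^{-1}$, so that $w_l^{-2}=1-2\nu_lU_l^\top\hat m+\nu_l^2\|\hat m\|_2^2$. Since $\max_l\nu_l=O_P(n^{1/8})$, we have $\max_l|w_l-1|=o_P(1)$ and
$$\Big\{n^{-1}\sum_l(w_l^2-1)^2\Big\}^{1/2}=O_P\big(n^{1/8}\|\tilde{\mathbf S}\|_{\rm op}^{1/2}\|\hat m\|_2+n^{1/4}\|\hat m\|_2^2\big)=o_P(n^{-1/2}).\tag{9}$$

Let $Q_l=\sqrt p\,U_l$. With high probability, $\|N_l\|_2^2\ge p/2$ for all $l$. Gaussian concentration gives
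$$\max_j\Big(\sum_lN_{lj}^4\Big)^{1/4}=O_P(n^{1/4}+\sqrt{\log p})=O_P(n^{1/4}).$$
Hence $\max_jn^{-1}\sum_lQ_{lj}^4=O_P(1)$. The pair $(\nu_l,Q_l)$ has the same law as $(\nu_l,-Q_l)$. Hoeffding's inequality for random signs then shows that $n^{-1}\sum_lQ_l$ and $n^{-1}\sum_l\nu_lQ_l$ are $O_P(\epsilon_n)$ in maximum norm. By (9) and the Cauchy–Schwarz inequality, this remains true with weights $w_l$ or $w_l^2$.

Put $m_*=\sqrt p\,\hat m$. The median equation $\sum_lw_l(Q_l-\nu_lm_*)=0$ now yields $\|m_*\|_\infty=O_P(\epsilon_n)$. Therefore, uniformly over entries,
$$p\hat{\mathbf S}=\frac1n\sum_lw_l^2(Q_l-\nu_lm_*)(Q_l-\nu_lm_*)^\top=\frac1n\sum_lQ_lQ_l^\top+o_P(n^{-1/2})+O_P(\epsilon_n^2).$$
Finally, $N_lN_l^\top-Q_lQ_l^\top=(\|N_l\|_2^2/p-1)Q_lQ_l^\top$, and the scalar factors have root mean square $O_P(p^{-1/2})$. Both $\epsilon_n^2$ and $p^{-1/2}$ are $o(n^{-1/2})$, which proves the first claim. Bernstein's inequality for $\hat\Lambda^N$ gives (8). ∎

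#### 5.1.1 Proof of Proposition 1

Apply (8) and Lemma 1 with $J=[p]$, $V=V_\circ=V_0$, $P=S$, $\alpha'=\alpha$, $T=\max\{K^*,\sqrt d/\eta\}$ and $\delta=\alpha/(40T)$. ∎

### 5.2 Appendix B: Proofs of the Lower Bounds

From now on, $\Sigma=V^{-1}$ is the matrix of Section 2.4, and $\Sigma_\circ=V_\circ^{-1}$ is its value at $\theta=0$. The matrix $\Sigma_\circ$ is block diagonal. Its blocks are $\mathcal L$, $\mathcal R\cup\mathcal K$, and the single variables of $\mathcal M\cup\mathcal O$.

Let $S_*$ consist of the diagonal, the linked pairs, and the pairs formed by a collider and one of its parents. Put
$$\mathcal A=\bigcup_v\pi(v)\times v,\qquad\bar S=S_*\cup\mathcal A\cup\mathcal A^\top,\qquad J=\mathcal L^c.$$
Every column of $S_*$ has bounded size. So does every column of $\bar S$ indexed by $J$.

For a matrix $D$ on $\mathcal L\times\mathcal R$, let $D_v$ be its block on $\pi(v)\times v$, and let $m_v=\operatorname{ave}(D_v)$. For $v$ of positive level, let $\bar m_v$ be the average of $m$ over the children of $v$, and put $P_v=h_{c(v)}g^\top$. The entries of $P_v$ are $1,-3,9$ in proportions $9/16,\,6/16,\,1/16$. They have mean $0$ and mean square $9$. At level $0$ we set $P_v=0$ and $\bar m_v=0$.

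Suppose that $D$ is supported on $\mathcal A$. In the expansion of $\Sigma_LD\Sigma_R$, only $D$, $ADB^\top$ and $A^\top DB$ join clusters of equal level. The matrix $ADB^\top$ is again supported on $\mathcal A$, with blocks $G\bar m_vP_v$. Hence
$$(\Sigma_LD\Sigma_R)_v=D_v+G\bar m_vP_v-s_v,\qquad s_v=-\frac G{t^2}\operatorname{ave}(P_{v'}\circ D_{v'}),\tag{10}$$
where $v'$ is the parent of $v$. At level $k_1$ we set $s_v=0$.

For $j\in\mathcal R$, put $\varrho_j=e_j-\beta\sum_mF_{jm}e_m$, so that $\varrho_j^\top N=\tilde N_j$. The vector $\Sigma\varrho_j$ is supported on $\mathcal R$ and the colliders with a parent in $\mathcal R$. For $i\in\mathcal L$, the vector $\Sigma e_i$ is supported on $\mathcal L$ and the colliders with a parent in $\mathcal L$. No pair of $S_*$ joins these two sets. Thus, whenever $D_{\cdot J}$ is supported on $\bar S$,
$$e_i^\top\Sigma D\Sigma\varrho_j=(\Sigma_LD_{\mathcal{LR}}\Sigma_R)_{ij}.\tag{11}$$

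**Lemma 3.** For suitable constants, $\iota(\Sigma_\circ,\bar S)\le1/10$, the eigenvalues of $\Sigma$ lie in $[1/2,2]$, and $\operatorname{supp}(V)=S_*$. The matrix (5) satisfies Assumptions 1 and 2 with absolute constants $d,K^*,\eta$, and $\theta_{\min}$ is bounded away from zero.

*Proof.* In this proof, $o(1)$ refers to $t\to\infty$ and is uniform in all other parameters.

**Step I: Spectrum and support.** Let $E$ be $A+A^\top$ or $B+B^\top$. Then
$$E=\gamma\sum_r(f_r\tilde f_r^\top+\tilde f_rf_r^\top),\qquad\gamma=\sqrt3\,t^{-1/20}.$$
Here $f_r$ is a normalized copy of $h_c$ or $g$ on a parent cluster, and $\tilde f_r$ is the normalized indicator of the corresponding children. All these vectors are orthonormal. So $\|E\|_{\rm op}=\gamma$ and $E^3=\gamma^2E$, and
$$(I+E)^{-1}=I+\frac{E^2-E}{1-\gamma^2}.$$
This inverse is supported on pairs within a family. The block of $V_\circ$ on $\mathcal R\cup\mathcal K$ is
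$$\begin{pmatrix}\Sigma_R^{-1}&-\beta\Sigma_R^{-1}F\\-\beta F^\top\Sigma_R^{-1}&I+\beta^2F^\top\Sigma_R^{-1}F\end{pmatrix},$$
which has the same property. Since $\|F\|_{\rm op}=2/\sqrt t$, we have $\|\Sigma_\circ-I\|_{\rm op}=o(1)$.

Up to a factor $\beta$ or $\beta^2$, the off-diagonal entries of $V_\circ$ lie in a finite set that depends only on $t$. The collider $o$ of $\{i,j\}$ replaces the term $e_oe_o^\top$ of $V_\circ$ by $ff^\top$, where $f=e_o-\theta(e_i\pm e_j)$. In particular, it adds $\pm\theta^2$ to entry $(i,j)$. For small $\theta$, the support of $V$ is therefore $S_*$, and its nonzero entries are bounded away from zero. Moreover, $\|V-V_\circ\|_{L_1}$ and $\|\Sigma-\Sigma_\circ\|_{L_1}$ are $O(\theta)$.

**Step II: The enlarged pattern.** Let $D$ be supported on $\bar S$, and put $\Xi=\Sigma_\circ D\Sigma_\circ$. We verify (1) with a constant $o(1)$ for each pair of blocks of $\Sigma_\circ$. In each case, norms refer to that pair of blocks.

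*The cases $\mathcal L\times\mathcal L$ and $(\mathcal R\cup\mathcal K)\times(\mathcal R\cup\mathcal K)$.* Let $(i,j)\notin\bar S$. If $i$ and $j$ lie in different trees, then $\Xi_{ij}=0$. Otherwise, assume without loss of generality that the level of $i$ is at most that of $j$. Let $u$ be the parent of the cluster of $i$, including its connectors. Then $u$ separates $i$ from $j$ in the graph of this block.

Let $b_i$ and $b_j$ be the coefficient vectors in the regressions of $N_i$ and $N_j$ on $N_u$. Their $\ell_1$ norms are at most $\max\{3a,6b/t\}$. By the Markov property, $\Sigma_\circ(e_i-b_i)$ and $\Sigma_\circ(e_j-b_j)$ are supported on opposite sides of $u$. Hence $(e_i-b_i)^\top\Xi(e_j-b_j)=0$, and $|\Xi_{ij}|\le o(1)\|\Xi\|_\infty$. This implies (1) with a constant $o(1)$.

*A mediator or collider $i$, paired with $\mathcal L$ or $\mathcal R\cup\mathcal K$.* Let $I$ be the set of neighbors of $i$ in that block. For $j\notin I$,
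$$\Xi_{ij}=\Xi_{iI}\{(\Sigma_\circ)_{II}\}^{-1}(\Sigma_\circ)_{Ij}.$$
If $I$ is a left cluster, the coefficient vector has $\ell_1$ norm at most $3a$. Otherwise $|I|\le4$, and the norm is $o(1)$ by Step I. For two singleton blocks, $\Xi=D$ and there is nothing to prove.

*The case $\mathcal L\times(\mathcal R\cup\mathcal K)$.* Write $D_1=D_{\mathcal{LR}}$ and $D_2=D_1+AD_1B^\top$. Both are supported on $\mathcal A$. Since $A^2=0$ and $B^2=0$,
$$AD_1=AD_2,\qquad D_1B^\top=D_2B^\top,\qquad D_1=D_2-AD_2B^\top .$$
In particular, $\|D_1\|_\infty\le(1+9G)\|D_2\|_\infty$. Expanding the product gives
$$\Sigma_LD_1\Sigma_R-D_2=AD_2(I+B)+(I+A^\top)D_2B^\top+A^\top D_1+D_1B+A^\top D_1B .$$
Each column of $D_2$ lies in one left cluster, so $\|AD_2\|_\infty\le3a\|D_2\|_\infty$. Each row meets at most $t$ children of a given right cluster, so $\|D_2B^\top\|_\infty\le3b\|D_2\|_\infty$. Also $\|A\|_{L_1}=3a/2$ and $\|B\|_{L_1}=3b/(2t)$. As $aG\to0$ and $bG/t\to0$, we obtain
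$$\|\Sigma_LD_1\Sigma_R-D_2\|_\infty\le o(1)\|D_2\|_\infty .$$
So the entries of $\Sigma_LD_1\Sigma_R$ off $\mathcal A$ are at most $o(1)$ times its largest absolute entry on $\mathcal A$. Now
$$\Xi_{\mathcal{LK}}=\Sigma_L(D_{\mathcal{LK}}+\beta D_1F),\qquad\Xi_{\mathcal{LR}}=\Sigma_LD_1\Sigma_R+\beta\,\Xi_{\mathcal{LK}}F^\top .$$
A column of $D_{\mathcal{LK}}+\beta D_1F$ indexed by $\mathcal K_v$ is supported on $\pi(v)$. Thus the entries of $\Xi_{\mathcal{LK}}$ off $\bar S$ are at most $3a\|\Xi_{\bar S}\|_\infty$. The second identity bounds $\Sigma_LD_1\Sigma_R$ on $\mathcal A$ by $2\|\Xi_{\bar S}\|_\infty$, and the claim for $\Xi_{\mathcal{LR}}$ follows.

Transposed blocks are treated in the same way. Hence $\iota(\Sigma_\circ,\bar S)\le1/10$ for large $t$.

**Step III: The true pattern.** We have $\Sigma D\Sigma=(\Sigma V_\circ)(\Sigma_\circ D\Sigma_\circ)(V_\circ\Sigma)$, so $\iota(\Sigma,\bar S)\le1/4$ for small $\theta$. Let $D$ be supported on $S_*$, and put $\Xi=\Sigma D\Sigma$. By (11), $\Xi_{\mathcal{LR}}=\beta\,\Xi_{\mathcal{LK}}F^\top$ exactly. Each entry of $\Xi$ on $\mathcal A$ is thus either zero or $\beta$ times an average of entries on $S_*$. The same holds on $\mathcal A^\top$. Therefore
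$$\iota(\Sigma,S_*)\le\max\{\beta,1/4\}=1-\alpha .$$
Finally, $D=V\Xi V$ gives $\|D\|_\infty\le\|V\|_{L_1}^2\|\Xi_{S_*}\|_\infty$, which bounds the inverse in Assumption 1. Rescaling and adding the other blocks of (5) preserve these properties. ∎

The next lemma reduces (3) to an equation on $\mathcal A$. Let $\chi$ equal $1$ on the blocks of level at most $k_0$, and $0$ on the other blocks. Put $W'_{ij}=e_i^\top W\varrho_j$.

**Lemma 4.** Consider (2) with input $\Sigma+W\succeq0$, where $\|W\|_\infty\le\lambda/100$ and $\lambda\le\lambda_0$. Then $\Delta_{\mathcal{LR}}$ is supported on $\mathcal A$, and $\|\hat V_{JJ}\|_{\rm op}\le3$. There is a matrix $H$, with entries in $[M\lambda/2,2M\lambda]$ on the blocks of level $0$ and zero elsewhere, such that $D=\Delta_{\mathcal{LR}}/\lambda+H$ satisfies
$$\Sigma_LD\Sigma_R=\chi-Z+\xi,\qquad|\xi+\alpha\chi+W'/\lambda|\le M\lambda/10\qquad\text{on }\mathcal A.\tag{12}$$

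*Proof.* Let $T$ bound the $L_1$ norms of $\Sigma_\circ$, $V_\circ$ and $\Sigma_R$. Put $\mathcal P=\mathcal L\cup\mathcal R\cup\mathcal K$, and let $d_0$ bound the number of elements of $\bar S\cap(\mathcal P\times\{j\})$ for $j\in\mathcal R$. Both $T$ and $d_0$ depend only on $t$. We may therefore fix $M\ge10(4d_0T^3+1)$.

For small $\delta,\theta,\lambda_0$, Lemma 1 applies with $P=\bar S$ and $\alpha'=1/2$. This gives the first two claims. We also take $\lambda_0\le1/(50M)$, and we take $2T^2\lambda_0$ below the smallest nonzero absolute entry of $V$. Then $Z=1$ on linked pairs of the second kind, and $Z=-1$ on those of the third kind.

By (6) and (11),
$$-e_i^\top Y\varrho_j=(\Sigma_L\Delta_{\mathcal{LR}}\Sigma_R)_{ij}+e_i^\top Y\Delta\Sigma\varrho_j .$$
The vector $\Sigma\varrho_j$ equals $\Sigma_Re_j$ on $\mathcal R$, and its part on $\mathcal O$ has $\ell_1$ norm $O(\theta)$. The last term is thus $(Y_{\mathcal L\cdot}\Delta_{\cdot\mathcal R}\Sigma_R)_{ij}+O(\theta)\lambda^2$.

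We split the inner index of this product into $\mathcal P$ and $\mathcal M\cup\mathcal O$. The indices in $\mathcal P$ contribute at most $4d_0T^3\lambda^2$. For $m\in\mathcal M\cup\mathcal O$, (7) gives $Y_{\mathcal Lm}=-\Sigma_L\Delta_{\mathcal Lm}+O(\delta)\lambda$ entrywise. No collider has parents in both $\mathcal L$ and $\mathcal R$, so $\Delta_{\mathcal{LO}}\Delta_{\mathcal{OR}}=0$. For small $\delta$ and $\theta$, we conclude that
$$\big|e_i^\top Y\varrho_j+\{\Sigma_L(\Delta_{\mathcal{LR}}-\Delta_{\mathcal{LM}}\Delta_{\mathcal{MR}})\Sigma_R\}_{ij}\big|\le(4d_0T^3+1)\lambda^2\le M\lambda^2/10 .$$
On $\mathcal A$ we have $e_i^\top Y\varrho_j=W'_{ij}+\lambda(Z_{ij}-\beta\chi_{ij})$. This proves (12) with $H=-\Delta_{\mathcal{LM}}\Delta_{\mathcal{MR}}/\lambda$.

It remains to bound $H$. Let $m\in\mathcal M_v$. Within $\mathcal P$, column $m$ of $\Delta$ is supported on $\pi(v)\cup v$. The corresponding diagonal blocks of $\Sigma_\circ$ are $I$ and $I+\beta^2\mathbf 1\mathbf 1^\top/t$. By (7) and the signs of $Z$,
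$$-\Delta_{im}/\lambda\in[0.9,1.1]\quad(i\in\pi(v)),\qquad\Delta_{jm}/\lambda\in[0.8,1.2]\quad(j\in v).$$
Summing the products over the $M$ mediators completes the proof. ∎

We describe the noise through a recursive majority rule, a device that goes back to von Neumann (1956). Given an array $\omega$ on $\mathcal A$, call a right cluster $v$ of level $k\ge1$ *good* if $\operatorname{ave}|\omega_v|\le100\cdot2^k$ and the following holds:

- for $k=1$, at least a tenth of the entries of $\omega$ in the blocks of its children are at least $1$;
- for $k\ge2$, at least nine tenths of its children are good.

**Lemma 5.** In the setting of Lemma 4, let $p^{-1/6}\le w\le\lambda/100$, and suppose that $|W'+w\omega|\le w/10$ on $\mathcal A$. Suppose also that at least half of the right clusters of level $k_1$ are good, and that
$$\tau:=\max\{w/\lambda,\ M\lambda/2\}\ge5\alpha .$$
Then, for large $p$, every variable $i$ of the left root has at least $cp^{2/5}$ false neighbors, and $\Delta_{ii}\ge c\lambda^2p^{2/5}$.

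*Proof.* We have $p^{-1/12}\le\sqrt w\le\tau\le1/100$. By (12),
$$|\xi|\le1/40,\qquad|\xi-(w/\lambda)\omega|\le\tau/2 .$$
Put $\sigma_v=\operatorname{ave}|\xi_v|$. A good cluster of level $k$ then has $\sigma_v\le101\cdot2^k\tau$.

**Step I: A recursion.** On $\mathcal A$ we have $V=0$, so $\Delta/\lambda=\operatorname{soft}(\Delta/\lambda+Z)$. At positive levels, (10) and (12) give
$$D_v=\operatorname{soft}(\chi_v-G\bar m_vP_v+s_v+\xi_v).\tag{13}$$
The function $\operatorname{soft}$ is 1-Lipschitz, and $P_v$ is orthogonal to constants. Hence $|\operatorname{ave}(P_v\circ D_v)|\le9(G|\bar m_v|+\sigma_v)$. For a child $v$ of $v'$, it follows that
$$|s_v|\le\varepsilon(|\bar m_{v'}|+\sigma_{v'}),\qquad\varepsilon=9G^2/t^2 .\tag{14}$$
Averaging (12) over a block gives $|m_v|\le3+|s_v|$. Siblings share the value $s_v$, so $|s_v|\le\varepsilon(4+|s_v|)$. Thus $|s_v|\le1/40$ for large $t$, and $|s_v+\xi_v|\le1/20$.

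At level $0$, the same equations give
$$D_v=H_v+\operatorname{soft}(1-H_v+s_v+\xi_v)=\max\{H_v,\ s_v+\xi_v\}\ge0 .\tag{15}$$

We claim that for every $v$ with level in $[1,k_0]$,
$$m_v\ge0,\qquad m_v\ge\min\{G\bar m_v/2,1\}-\sigma_v-|s_v| .\tag{16}$$
By induction on the level, $z=G\bar m_v\ge0$. Since $\operatorname{ave}(P_v)=0$,
$$\operatorname{ave}\operatorname{soft}(1-zP_v)=\operatorname{ave}\min\{(zP_v)_+,2\}\ge\min\{z/2,1\}.$$
Together with (13), this gives the second inequality. If $z>1/9$, it implies $m_v\ge1/18-1/20>0$. If $z\le1/9$, every argument in (13) exceeds $-1$, so $D_v\ge0$. This proves (16).

**Step II: Amplification.** Put $y_k=\min\{t^{(k-1)/3}\tau,1\}$, so that $y_k=1$ for $k\ge k_0$. We show by induction that
$$\bar m_v\ge y_k/50\quad\text{for every good }v\text{ of level }k.\tag{17}$$

At level $0$, every entry with $\omega_{ij}\ge1$ has $D_{ij}\ge\tau/2-|s_v|$. Indeed, in (15) either $H_{ij}\ge\tau$, or $\tau=w/\lambda$ and $\xi_{ij}\ge\tau/2$. For a good $v'$ of level $1$, (14) therefore gives
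$$\bar m_{v'}\ge\tau/20-\varepsilon(\bar m_{v'}+202\tau).$$
For large $t$, this implies (17) at level $1$.

Next let $v'$ be good of level $k+1$, where $1\le k\le k_0$, and put $z=\min\{Gy_k/100,1\}$. For a good child $v$ and large $t$,
$$\max\{\sigma_v,\sigma_{v'}\}\le\min\{404y_k,1/40\}\le z/10 .$$
By (16), good children have $m_v\ge0.9z-|s_v|$, and the other children have $m_v\ge0$. By (14), $\bar m_{v'}\ge0.81z-(\bar m_{v'}+z/10)$. Hence $\bar m_{v'}\ge z/3$. This is at least $y_{k+1}/50$, because $G\ge6t^{1/3}$ for large $t$.

Finally, let $v$ have level $k>k_0$, so that $\chi_v=0$. Averaging (12) gives $|m_v+\operatorname{ave}(Z_v)|\le1/20$. In particular, $m_v\ge-21/20$. If $v$ is good and satisfies (17), then $G\bar m_v\ge3$, and (13) gives
$$|D_v|\ge1\ \text{entrywise},\qquad Z_v=-\operatorname{sgn}(P_v).\tag{18}$$
Since $\operatorname{ave}\operatorname{sgn}(P_v)=1/4$, such a cluster has $m_v\ge1/5$. A good parent $v'$ thus has $\bar m_{v'}\ge0.9\cdot0.2-0.1\cdot1.05>1/50$. This completes the induction.

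**Step III: The root.** By (4) and (18), each variable $i$ of the left root has $|\Delta_{ij}|\ge\lambda$ for at least $cp^{2/5}$ variables $j\in\mathcal R$. None of them is a true neighbor of $i$. For any vector $x$,
$$x^\top\hat V^{-1}x=\max_y\,(2x^\top y-y^\top\hat Vy)\ge x_J^\top(\hat V_{JJ})^{-1}x_J .$$
The last identity in (6) now yields
$$\Delta_{ii}\ge\|\Delta_{Ji}\|_2^2/3-2\lambda\|V\|_{L_1}^2 .$$
The second term is negligible because $\lambda\ge p^{-1/6}$. ∎

**Lemma 6.** Let $N_1,\dots,N_n$ be i.i.d. $N(0,\Sigma)$, and put
$$\omega_{ij}=-n^{-1/2}\sum_lN_{li}\,\varrho_j^\top N_l,\qquad(i,j)\in\mathcal A.$$
Under Assumption 4, with high probability, at least half of the right clusters of level $k_1$ are good, and some entry of $\omega$ at level $0$ is at least $\sqrt{\log p}$.

*Proof.* Condition on the left coordinates of the sample. With high probability, $n^{-1}\sum_lN_{li}^2\in[0.99,1.01]$ for all $i\in\mathcal L$, and we work on this event. The array $\omega$ is then centered Gaussian, with $\mathbb E|\omega_{ij}|\le1$ and $\mathbb P(\omega_{ij}\ge1)\ge0.15$.

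The matrix $\Sigma_R$ correlates a cluster only with its parent and its children. So the parts of $\omega$ in the subtrees of different siblings are independent.

Let $\phi_k$ be the largest probability that a cluster of level $k$ is not good. The inequalities of Chebyshev and Markov give
$$\phi_1\le\frac{100}{t^2}+\frac1{200},\qquad\phi_{k+1}\le\frac{400\phi_k}{t^2}+\frac{2^{-k-1}}{100}\quad\text{if }\phi_k\le\frac1{20}.$$
For $t\ge200$, induction yields $\phi_k\le2^{-k}/50$. Since $k_1\to\infty$, Markov's inequality proves the first claim. For the second, take one entry from each block of level $0$. These are at least $cp$ independent centered normal variables, each with variance at least $0.99$. ∎

#### 5.2.1 Proofs of Theorem 1 and Proposition 2

*Proof of Theorem 1.* Lemma 3 verifies the assumptions. Since the spectrum of $\Lambda_0$ is bounded above and below,
$$\|\hat V_\lambda-V_0\|_{\rm op}\ge c\min\{1,\|\hat\Lambda-\Lambda_0\|_{\rm op}\}.\tag{19}$$
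None of the events used below depends on $\lambda$.

**Case 1: $\lambda<\epsilon_n/4$.** Fix $i$ in the third block of (5). Given coordinate $i$ of the Gaussian sample in Lemma 2, the entries $\hat\Lambda^N_{ij}$ for the other $j$ in this block are independent centered normal variables. With high probability, their variance is at least $1/(2n)$. Each then exceeds $\epsilon_n/2$ in absolute value with probability at least $p^{-1/3}$. So at least $p^{1/2}$ of them do, with high probability.

By Lemma 2 and (3), $|\hat\Lambda_{ij}|\ge\epsilon_n/5$ for all these $j$. Hence $\|\hat\Lambda\|_{\rm op}\ge\epsilon_np^{1/4}/5\to\infty$, and (19) proves (a) and (b). Also, $i$ is not isolated in the estimated graph, so there is a false edge.

**Case 2: $\lambda\ge\epsilon_n/4$.** Choose $\kappa$ so small that (8) bounds by $\epsilon_n/400$ every entry of $p\hat{\mathbf S}-\Lambda_0$ in a row of the first two blocks. For $i$ in the first block, (3) gives $(\hat\Lambda-\Lambda_0)_{ii}\ge\lambda/2$. By (19), this proves (a). It also proves (b) when $\lambda>\kappa\lambda_0$.

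Now let $\lambda\le\kappa\lambda_0$. The first block separates from the rest of (2). Its solution is $\kappa^{-1}$ times the solution with penalty $\lambda'=\lambda/\kappa$ and input $\Sigma+W$, where $\kappa W$ is the first block of $p\hat{\mathbf S}-\Lambda_0$. We have $\|W\|_\infty\le\lambda'/100$.

Form $\omega$ as in Lemma 6 from the first block of the Gaussian sample, divided by $\sqrt\kappa$. Put $w=n^{-1/2}$, so that $p^{-1/6}\le w\le\lambda'/100$ for large $p$. Since $e_i^\top\Sigma\varrho_j=0$ for $i\in\mathcal L$, Lemma 2 gives $|W'+w\omega|\le w/10$ on $\mathcal A$ with high probability.

The condition $\tau\ge5\alpha$ of Lemma 5 holds if $\lambda\le\kappa/(5\alpha\sqrt n)$. It also holds if $\lambda\ge\alpha$, because $M\ge10$. Lemmas 5 and 6 then give the conclusions of (c) for all such $\lambda$ in $[\epsilon_n/4,\kappa\lambda_0]$. Since $\lambda^2p^{2/5}\ge p^{1/15}/16$, they also give the rest of (b). ∎

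*Proof of Proposition 2.* Subtract $\kappa w$ from the entries of $\Lambda_0$ on the level-$0$ blocks of $\mathcal A$ and on their transposes. This changes a bounded number of entries in each row, so the result is positive definite for small $w$. Take $\omega=1$ at level $0$ and $\omega=0$ elsewhere. Every cluster of positive level is then good, and Lemma 5 applies to the first block with penalty $\lambda/\kappa$. ∎

#### 5.2.2 Proof of Theorem 2

For (a), a large $C$ ensures that $\lambda=C_1\epsilon_n/\alpha$ satisfies $\lambda\le c_1\alpha$ and $C_1\lambda<\theta_{\min}$. The claim then follows from Proposition 1.

For (b), work on the events of the proof of Theorem 1, and suppose that $\hat V_\lambda$ has support $S$. Case 1 excludes $\lambda<\epsilon_n/4$. If $\lambda>\kappa\lambda_0$, all off-diagonal input entries in the rows of the second block of (5) are below $\lambda$ in absolute value, so the edge in that block is lost. Hence $\lambda\in[\epsilon_n/4,\kappa\lambda_0]$, and Case 2 forces $\lambda\le\alpha$.

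Apply Lemma 4 with $\lambda'=\lambda/\kappa$. There are no false edges, so $D=H$ and every $s_v$ is zero. At level $0$, (10) and (12) read $H=1-Z+\xi$. Thus $\xi\le H\le2M\lambda'$, and so
$$\frac{\omega_{ij}-1/10}{\sqrt n}\le-W'_{ij}\le\lambda'(\alpha+3M\lambda')\le C\alpha^2$$
for every entry at level $0$. By Lemma 6, one of these entries has $\omega_{ij}\ge\sqrt{\log p}$. Therefore $n\alpha^4\ge c\log p$, which contradicts the hypothesis when $c''$ is small. ∎
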